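# What a gradient filter can guarantee for Newton's method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The filter-trust-region method of Gould, Sainvitu and Toint leaves Newton's method unrestricted where the model is convex, and relies on a multidimensional filter on the gradient to detect failure. We determine how much protection this gives when exact Hessians and exact steps are used. On strongly convex functions with condition number below 2, the iteration bound does not depend on the dimension. For every condition number above 2, there is a smooth separable function on which the number of iterations is exponential in the dimension, for all but an exponentially small fraction of the starting points in a large cube. For strongly convex polynomials of fixed degree, it is PSPACE-hard to decide whether Newton's method converges, or whether the filter ever intervenes.

We also settle the question on limit points left open by these authors. Non-critical limit points arise from an open set of starting points on a strictly convex sextic. On a nonconvex polynomial, they also arise under the safeguard that was proposed against them. Under standard assumptions, slowly lowering the method's upper bound on the objective makes every limit point critical and gives a dimension-free $O(\epsilon^{-2})$ iteration bound.

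## 1 Introduction

Filter methods were proposed by Fletcher and Leyffer [6] to make Newton-like iterations globally convergent while disturbing them as little as possible. Gould, Leyffer and Toint [8] introduced multidimensional filters for nonlinear equations, and Gould, Sainvitu and Toint [9] carried them to unconstrained minimization by filtering the components of the gradient (see also [12, 15]). Their method takes the full Newton step where the model is convex, and restricts it there only after a trial point has been rejected. They proved that some limit point is critical, and observed fewer iterations than with a classical trust region.

Two questions remain. The first is how effectively the filter controls Newton's method in the convex regions for which it was designed. The second is raised in [9], where an example with approximate Hessians has a non-critical limit point. A safeguard based on the ratio of gradient norms is suggested there, and whether it works is left open. We answer both questions for the method with exact Hessians and exact steps. Newton's iteration on a strongly convex function can be chaotic, or can simulate a space-bounded computation, and the filter then accepts exponentially many steps. The iteration can also be attracted to cycles through degenerate critical points, which the safeguard does not break.

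Several ideas have precedents. Chaos in Newton's method is classical [14], and its convergence is undecidable in the real-number model of computation [1]. Our hardness result concerns the Turing model and strongly convex objectives, and is in the spirit of [5] for the simplex method. Hermite interpolation is the usual source of slow examples [2]. Erratic Newton steps near singular solutions are studied in [11], long trust-region steps near non-isolated minimizers in [13], and non-critical limit points of trust-region methods in [17]. Fatemi and Mahdavi-Amiri [4] obtained criticality of all limit points for a different filter algorithm. Our own repair is elementary and adapts the reference values of non-monotone methods [10, 16, 18]. The main contribution is therefore in the negative results.

Section 2 states the algorithm. Its cost on strongly convex problems is studied in Section 3 and its limit points in Section 4. Section 5 analyses the modified method, and Section 6 concludes.

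## 2 The problem and the algorithm

We consider
$$\min_{x\in\mathbb R^n} f(x), \tag{2.1}$$
where $f$ is twice continuously differentiable, with gradient $g$. Norms are Euclidean unless marked otherwise, and $g_k=g(x_k)$ has components $g_{k,j}$.

### 2.1 Steps and filter

At $x_k$, the model is $m_k(x_k+s)=f(x_k)+g_k^Ts+\frac12s^TH_ks$ with $H_k$ symmetric. Let $\tau_k=\min[0,\lambda_{\min}(H_k)]$. The trial point $x_k^+=x_k+s_k$ must satisfy
$$\mathrm{pred}_k\stackrel{\rm def}{=}m_k(x_k)-m_k(x_k^+)\ge\kappa_{\rm mdc}\max\Big[\|g_k\|\min\Big[\frac{\|g_k\|}{1+\|H_k\|},\Delta_k\Big],\ |\tau_k|\min[\tau_k^2,\Delta_k^2]\Big], \tag{2.2}$$
where $\Delta_k$ is the trust-region radius and $\kappa_{\rm mdc}\in(0,\frac12]$. We write $\rho_k=[f(x_k)-f(x_k^+)]/\mathrm{pred}_k$.

The filter $\mathcal F$ is a list of earlier gradients. A point $x$ is *acceptable* for $\mathcal F$ if
$$\forall g_\ell\in\mathcal F\quad\exists j:\qquad |g_j(x)|\le|g_{\ell,j}|-\gamma_g\|g_\ell\|. \tag{2.3}$$
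When a gradient is added to $\mathcal F$, the entries that exceed it in modulus in every component are removed.

The following algorithm contains a parameter $\theta$. For $\theta=0$ it is Algorithm 2.1 of [9], with the acceptance tests reordered. The case $\theta>0$ is the modification studied in Section 5.

**Algorithm 2.1**

**Step 0: Initialization.** Choose $x_0$, $\Delta_0>0$, $f_{\sup}\ge f(x_0)$, $\gamma_g\in(0,1/\sqrt n)$, $\theta\in[0,1)$, $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3$. Set $\mathcal F=\emptyset$ and $k=0$, and unset the flag `RESTRICT`.

**Step 1: Trial step.** Stop if $g_k=0$ and $\tau_k=0$. Otherwise compute $s_k$ satisfying (2.2), with $\|s_k\|\le\Delta_k$ if `RESTRICT` is set or $\tau_k<0$.

**Step 2: Acceptance.** Execute the first case that applies.

- *Descent iteration.* If $\rho_k\ge\eta_1$ and $\|s_k\|\le\Delta_k$, set $x_{k+1}=x_k^+$ and lower $f_{\sup}$ by $\theta[f(x_k)-f(x_k^+)]$. If also $\tau_k<0$, set $f_{\sup}=f(x_k^+)$ and empty $\mathcal F$.
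- *Filter iteration.* If $\tau_k=0$, $x_k^+$ is acceptable for $\mathcal F$ and $f(x_k^+)\le f_{\sup}-\theta\min[1,\|g_k\|^2]$, set $x_{k+1}=x_k^+$, add $g_{k+1}$ to $\mathcal F$ and lower $f_{\sup}$ by $\theta\min[1,\|g_k\|^2]$.
- *Rejection.* Set $x_{k+1}=x_k$.

Set `RESTRICT` after a rejection and unset it otherwise.

**Step 3: Radius.** If $\|s_k\|>\Delta_k$, set $\Delta_{k+1}=\Delta_k$. Otherwise choose $\Delta_{k+1}/\Delta_k$ in $[\gamma_1,\gamma_2]$ if $\rho_k<\eta_1$, in $[\gamma_2,1]$ if $\eta_1\le\rho_k<\eta_2$, and in $[1,\gamma_3]$ if $\rho_k\ge\eta_2$. Increment $k$ and go to Step 1.

Descent and filter iterations are called *successful*. By the *Newton variant* we mean the algorithm with $\theta=0$ and $H_k=\nabla^2f(x_k)$, in which $s_k=-H_k^{-1}g_k$ whenever $H_k$ is positive definite and `RESTRICT` is unset, and $s_k$ minimizes the model in the trust region otherwise.

We shall repeatedly use the following observation. Suppose that the pure Newton iterates $x_0,\dots,x_K$ have positive definite Hessians, that $f(x_k)\le f_{\sup}$, and that each $x_k$ is acceptable for $\{g_1,\dots,g_{k-1}\}$. Then the Newton variant generates exactly these iterates, whatever its radii.

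### 2.2 Counting iterations

Our upper bounds use two assumptions.

**A1** $f$ is bounded below by $f_{\rm low}$.

**A2** There is an $L\ge1$ such that $1+\|H_k\|\le L$ for all $k$, and $\|\nabla^2f\|\le L$ within distance one of the convex hull of the iterates.

**Lemma 2.1** *Suppose that A2 holds, that $\epsilon\in(0,1]$ and that $\|g_k\|>\epsilon$ for all $k<K$. Let $S$ of these $K$ iterations be successful, and put $\Delta_\epsilon=\min[\Delta_0,\gamma_1\kappa_{\rm mdc}(1-\eta_2)\epsilon/L]$. Then $\mathrm{pred}_k\ge\kappa_{\rm mdc}\epsilon\Delta_\epsilon$ for $k<K$, and*
$$K\le2S+1+\frac{S\log\gamma_3+\log(\Delta_0/\Delta_\epsilon)}{|\log\gamma_2|}. \tag{2.4}$$

**Proof.** The argument is that of [3, Section 6.4]. If $\|s_k\|\le\Delta_k\le\kappa_{\rm mdc}(1-\eta_2)\epsilon/L$, then $|f(x_k^+)-m_k(x_k^+)|\le L\Delta_k^2$ and $\mathrm{pred}_k\ge\kappa_{\rm mdc}\epsilon\Delta_k$, so that $\rho_k\ge\eta_2$. Hence $\Delta_k\ge\Delta_\epsilon$ for all $k\le K$, and (2.2) gives the first claim.

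A rejection with $\|s_k\|>\Delta_k$ occurs only at $k=0$ or just after a successful iteration, so there are at most $S+1$ of them. Each of the $U$ other rejections multiplies the radius by at most $\gamma_2$. Thus $\Delta_\epsilon\le\Delta_0\gamma_3^S\gamma_2^U$, which yields (2.4). □

In particular, if filter iterations are forbidden, every successful iteration reduces $f$ by a multiple of $\epsilon^2$. The resulting classical trust-region method needs $O([f(x_0)-f_{\rm low}]\epsilon^{-2}+1+|\log\epsilon|)$ iterations, with a constant independent of $n$. This is the benchmark for what follows.

## 3 The cost of the filter on convex problems

### 3.1 A threshold at condition number two

We begin with the well-conditioned case, in which Newton steps reduce the objective without any help.

**Theorem 3.1** *Suppose that $\mu I\preceq\nabla^2f(x)\preceq\kappa\mu I$ for all $x$, where $\mu>0$ and $1\le\kappa<2$. Then, for $\epsilon\in(0,1]$, the Newton variant achieves $\|g_k\|\le\epsilon$ within $C([f(x_0)-\min f]\epsilon^{-2}+1+|\log\epsilon|)$ iterations. The constant $C$ depends on $\mu$, $\kappa$, $\Delta_0$, $\kappa_{\rm mdc}$, $\eta_2$, $\gamma_1$, $\gamma_2$ and $\gamma_3$, but not on $n$.*

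**Proof.** Every step solves $(H_k+\lambda I)s_k=-g_k$ for some $\lambda\ge0$. Hence $\mathrm{pred}_k=\frac12s_k^TH_ks_k+\lambda\|s_k\|^2\ge\frac12\mu\|s_k\|^2$. Since $f(x_k^+)-m_k(x_k^+)\le\frac12(\kappa-1)\mu\|s_k\|^2$, we obtain $\rho_k\ge2-\kappa$. Each successful iteration with $\|g_k\|>\epsilon$ therefore reduces $f$ by at least $(2-\kappa)\kappa_{\rm mdc}\epsilon\Delta_\epsilon$, and Lemma 2.1 applies. □

To go beyond this range, we show that the one-dimensional Newton map can be prescribed almost freely.

**Lemma 3.2** *Let $M:[0,\infty)\to[0,\kappa-1]$ be a $C^\infty$ function with compact support in $(1,\infty)$. There is an even $C^\infty$ function $\phi$, with $\phi(0)=0$, $1/\kappa\le\phi''\le1$ and $\phi'''$ bounded, such that $\phi'(1)=1$ and*
$$t-\phi'(t)/\phi''(t)=-\operatorname{sign}(t)\,M(|t|)\quad\text{for all }t.$$

**Proof.** Put $\phi(t)=\frac12t^2$ on $[-1,1]$. For $t\ge1$, continue $\phi$ by the differential equation $\phi''=\phi'/(t+M(t))$, and extend it evenly. This gives the stated Newton map.

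As $M\ge0$, the ratio $\phi'(t)/t$ is non-increasing for $t>0$, so $\phi''\le\phi'/t\le1$. As $M\le\kappa-1$, the ratio $\phi'(t)/(t+\kappa-1)$ is non-decreasing for $t\ge1$, so $\phi''\ge\phi'/(t+\kappa-1)\ge1/\kappa$ there. Beyond the support of $M$, the function $\phi$ is quadratic. □

If $\kappa>2$, the map $M$ may have a chaotic invariant interval. Independent chaotic coordinates then almost never produce a dominated gradient.

**Theorem 3.3** *For every $\kappa>2$, there are a $C^\infty$ function $\phi$, with $1/\kappa\le\phi''\le1$ and $\phi'''$ bounded, and a constant $R_0$ with the following property. For each $R\ge R_0$ there is a $c>0$ such that, for all $n$, if*
$$f(x)=\sum_{i=1}^n\phi(x_i)$$
*and $x_0$ is uniformly distributed in $[-R,R]^n$, then, with probability at least $1-4e^{-cn}$, the Newton variant satisfies*
$$\|g_k\|\ge c\sqrt n\quad\text{for all }k\le e^{cn}.$$
*This holds for every admissible choice of the algorithm's constants.*

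**Proof.** Choose an interval $J=[t_0-r,t_0+r]\subset(1,\kappa-1)$ with $r>0$. Choose $M$ as in Lemma 3.2, supported in $(1,\kappa-1)$ and such that
$$M(t_0+r\cos\omega)=t_0+r\cos2\omega .$$
This prescribes a quadratic polynomial on $J$, which we multiply by a cutoff function supported near $J$. Let $\phi$ be given by the lemma, and put $R_0=128\kappa^5/r^2$.

The pure Newton iterates satisfy $|x_{k+1,i}|=M(|x_{k,i}|)$. For $k\ge1$ all components are thus bounded by $\kappa$, and those with $|x_{0,i}|\notin(1,\kappa-1)$ vanish. By Hoeffding's inequality, each of the three events
$$\#\{i:1<|x_{0,i}|<\kappa-1\}\le\frac{2\kappa n}{R},\qquad\#\{i:|x_{0,i}|\in J\}\ge\frac{rn}{R},\qquad\|x_0\|^2\ge\frac{nR^2}6$$
fails with probability at most $e^{-c_1n}$, for some $c_1>0$ independent of $n$. Suppose that they all hold. The first gives
$$\gamma_g\|g_\ell\|\le\kappa\sqrt{2\kappa/R}\le\frac r{8\kappa}\qquad(\ell\ge1). \tag{3.1}$$
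The second gives $\|g_k\|\ge\sqrt{rn/R}$ for all $k$, since $J$ is invariant and $\phi'\ge1$ on $J$. The third gives $f(x_k)\le\frac12n\kappa^2\le nR^2/(12\kappa)\le f(x_0)$ for $k\ge1$.

Now fix $1\le\ell<k$ and let $D(\omega)=\cos2^\ell\omega-\cos2^k\omega$. On $[0,\pi]$ this function has mean zero and mean square one, and $|D|\le2$. Hence $|D|$ has mean at least $\frac12$, and $\max[D,0]$ has mean at least $\frac14$. It follows that $E=\{\omega\in[0,\pi]:D(\omega)\ge\frac18\}$ has measure at least $\pi/16$. Its image under $\omega\mapsto t_0+r\cos\omega$ has measure at least $2r(1-\cos\frac\pi{32})\ge r/200$.

Each $|x_{0,i}|$ thus lies in this image with probability at least $p=r/(200R)$, independently of the other components. When it does,
$$|g_{\ell,i}|-|g_{k,i}|\ge\frac{|x_{\ell,i}|-|x_{k,i}|}\kappa\ge\frac r{8\kappa}. \tag{3.2}$$
The probability that no $i$ satisfies (3.2) is at most $e^{-pn}$. The probability that this happens for some pair $\ell<k\le e^{pn/4}$ is therefore at most $e^{-pn/2}$.

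Outside this event, (3.1) and (3.2) show that every $x_k$ with $k\le e^{pn/4}$ is acceptable for $\{g_1,\dots,g_{k-1}\}$. The Newton variant then generates these iterates, and we may take $c=\min[c_1,p/4,\sqrt{r/R}]$. □

Here $f(x_0)-\min f=O(n)$, so the same algorithm without its filter needs only $O(n\epsilon^{-2})$ iterations from every point of the cube.

### 3.2 Strongly convex polynomials

One might hope that polynomial objectives behave better, or that a sharper test could recognize when Newton's method may be left alone. To examine both hopes, we need an interpolation result.

**Lemma 3.4** *Let $u_1,\dots,u_N$ be distinct points of $\mathbb Q^d$, and let $A_1,\dots,A_N$ be rational symmetric positive definite matrices. There is a strongly convex polynomial $P$ with rational coefficients such that, for all $j$,*
$$P(u_j)=\tfrac12\|u_j\|^2,\quad\nabla P(u_j)=u_j,\quad\nabla^2P(u_j)=A_j,\quad\nabla^3P(u_j)=0. \tag{3.3}$$

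**Proof.** We first find a smooth solution. Let $\xi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. For $\zeta>0$, put
$$F(u)=\tfrac12\|u\|^2+\tfrac12\sum_j\xi\big(-\zeta\log\|u-u_j\|\big)\,(u-u_j)^T(A_j-I)(u-u_j).$$
For small $\zeta$ the summands have disjoint supports, and $F$ is smooth and satisfies (3.3). The first and second derivatives of the $j$-th cutoff factor are $O(\zeta/\|u-u_j\|)$ and $O(\zeta/\|u-u_j\|^2)$. On the $j$-th support we thus have $\nabla^2F=(1-\xi)I+\xi A_j+O(\zeta)$. We may therefore fix $\zeta$ and $\sigma>0$ so that $\nabla^2F\succeq3\sigma I$ everywhere.

Let $R$ be a positive integer with $\|u_j\|\le R/2$ for all $j$, and let $B$ be the ball of radius $2R$ centred at the origin. Hermite interpolation provides a fixed rational linear map that sends lists of derivatives of orders 0 to 3 at the $u_j$ to polynomials having these derivatives.

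Let $P_1$ be a rational polynomial that approximates $F$ in $C^3(B)$, and let $W_p(u)=(\|u\|^2/R^2)^p$. Let $P_2$ be the Hermite interpolant of $F-P_1-W_p$. Then $P=P_1+P_2+W_p$ is rational and satisfies (3.3).

The derivatives of $W_p$ of order at most three tend to zero at the $u_j$ as $p\to\infty$. If $P_1$ is close enough to $F$, we thus have $\|\nabla^2(P_1-F)\|\le\sigma$ and $\|\nabla^2P_2\|\le\sigma$ on $B$ for all large $p$. Since $W_p$ is convex, $\nabla^2P\succeq\sigma I$ on $B$.

Outside $B$, the norm of $\nabla^2(P_1+P_2)$ is bounded by a polynomial in $\|u\|$ that does not depend on $p$, while $\nabla^2W_p\succeq2pR^{-2}(\|u\|/R)^{2p-2}I$. Hence $\nabla^2P\succeq\sigma I$ there too, once $p$ is large. □

**Theorem 3.5** *There are an integer $q$, a constant $\varrho>0$ and a strongly convex polynomial $P$ in $3q$ variables, with rational coefficients, that have the following properties. For $m\ge3$ and $n=qm$, split $x\in\mathbb R^n$ into blocks $x^1,\dots,x^m\in\mathbb R^q$, indexed modulo $m$, and let*
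$$f(x)=\sum_{i=1}^mP(x^{i-1},x^i,x^{i+1}).$$

*(i) Given $m$ and $x_0\in\{2,6\}^n$, it is PSPACE-hard to decide whether the pure Newton iterates converge. It is also PSPACE-hard to decide whether the Newton variant ever rejects a trial point.*

*(ii) For every $m$, there is a cube of side $2\varrho$ in $\mathbb R^n$ such that the Newton variant, started anywhere in this cube, satisfies $\|g_k\|\ge\sqrt n$ for all $k<2^{m-2}$.*

**Proof.** *The computation.* There is a fixed deterministic linear bounded automaton whose acceptance problem is PSPACE-complete [7, Problem AL3]. We also use a second such machine, which counts in binary through all contents of its tape and then accepts.

Both machines can be simulated by one cellular automaton on a ring of $m$ cells. Two cells hold end markers, and each cell records a tape symbol and, where the head is present, its state. This gives an alphabet $\Sigma=\{0,1,\dots,q\}$ with $q\ge4$, and a rule $T:\Sigma^3\to\Sigma$ that generates configurations
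$$w_{k+1}^i=T(w_k^{i-1},w_k^i,w_k^{i+1}).$$
We arrange that the symbol $0$ first appears when the machine accepts, and that $T(a,b,c)=0$ whenever one of $a,b,c$ is $0$. If the machine accepts, $w_k$ is thus eventually zero. Otherwise $w_k$ never contains a zero.

*The polynomial.* Let $e(0)=0\in\mathbb R^q$. For $a\ne0$, let $e(a)$ have entry 3 in position $a$ and entry 1 elsewhere. Apply Lemma 3.4 to the points
$$\lambda\big(e(a),e(b),e(c)\big),\qquad\lambda\in\{2,1,-1\},\quad a,b,c\in\Sigma,$$
with matrices $\operatorname{diag}(\frac14I,D,\frac14I)$. Here $D=I$ if $b=0$. Otherwise $D$ is diagonal, with
$$D_{jj}+\frac12=\frac{3|\lambda|e(b)_j}{|\lambda|e(b)_j+e(T(a,b,c))_j}\ \ge\ \frac34 .$$
Only the origin is listed more than once, and it always receives the same matrix.

Write $e(w)$ for the blockwise encoding of a configuration $w$. At $x=\lambda e(w)$ we have $f(x)=\frac32\|x\|^2$ and $g(x)=3x$, and the Hessian is diagonal with blocks $D+\frac12I$. If $b\neq0$, the Newton step maps the entry $\lambda e(b)_j$ to
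$$\lambda e(b)_j\Big(1-\frac3{D_{jj}+\frac12}\Big)=-\operatorname{sign}(\lambda)\,e(T(a,b,c))_j .$$
Zero blocks remain zero. The pure Newton iterates from $x_0=2e(w_0)$ are therefore
$$x_k=(-1)^ke(w_k)\qquad(k\ge1). \tag{3.4}$$
They converge if and only if the machine accepts, which proves the first part of (i).

*The filter.* For $k\ge1$ we have $f(x_k)\le\frac14f(x_0)$ and
$$\gamma_g\|g_k\|\le3\sqrt{1+8/q}\le3\sqrt3<6. \tag{3.5}$$
Suppose that $1\le\ell<k$ and $w_\ell^i\ne w_k^i$ for some $i$. Since zeros persist, $a=w_\ell^i$ is nonzero. Component $a$ of block $i$ of the gradient has modulus 9 at $x_\ell$ and at most 3 at $x_k$. By (3.5), $x_k$ is acceptable for $\{g_\ell\}$.

If the machine accepts, the configurations are distinct up to the first zero configuration. No trial point is then rejected before the algorithm stops at the minimizer.

If the machine does not accept, the points (3.4) take finitely many values and all have the same objective value. In the absence of a rejection, every iteration $k\ge1$ would be a filter iteration. No entry would be removed, because each has a component of modulus 3, the smallest that occurs. Some gradient would then be tested against itself and fail (2.3). Hence a rejection occurs, and (i) follows.

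*Stability.* Let $x$ be an encoded point and $\|d\|_\infty\le\varrho$. By (3.3), and because each variable occurs in only three terms of $f$,
$$g(x+d)=3x+\nabla^2f(x)d+O(\|d\|_\infty^3),\qquad\nabla^2f(x+d)=\nabla^2f(x)+O(\|d\|_\infty^2).$$
These estimates hold in the maximum norm and its induced matrix norm, with constants independent of $m$. Since $\nabla^2f(x)$ is diagonal with entries at least $\frac34$, the Newton points of $x+d$ and $x$ differ by $O(\|d\|_\infty^2)$.

For a small $\varrho$ independent of $m$, the Newton iterates from any point within $\varrho$ of $2e(w_0)$ therefore stay within $\varrho$ of (3.4). Gradient components change by $O(\varrho)$ and objective values by $O(n\varrho)$. The acceptability established above and the inequality $f(x_k)\le f(x_0)$ hold with slack, so they persist.

Finally, take for $w_0$ the initial configuration of the counter. Its first $2^{m-2}$ configurations are distinct and contain no zero. The corresponding gradient components have modulus at least $3-O(\varrho)\ge1$, which proves (ii). □

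The degree of $f$ and a lower bound on its modulus of strong convexity are independent of $n$. Along (3.4) the gradient norm is constant until the machine accepts, so a safeguard based on ratios of gradient norms does not shorten the run.

## 4 Limit points

We now turn to the question left open in [9]. Our examples have two variables and take the form
$$f(u,v)=h(u)+a(u)v^2+\beta v^4, \tag{4.1}$$
where $h$ and $a$ are polynomials. Put $b=a''-2(a')^2/a$. We distinguish two kinds of points $z$ with $a(z)>0$.

- The point $z$ is *regular* if $h''(z)>0$ and $h'''(z)=0$. Its *successor* is $z^+=z-h'(z)/h''(z)$.
- The point $z$ is *flat* if $h'(z)=h''(z)=h'''(z)=0$ and $b(z)>0$. Its successor is $z^+=z+a'(z)/b(z)$.

In both cases, the *multiplier* of $z$ is $\mu(z)=-(z^+-z)a'(z)/a(z)$. If $z$ is flat, then $(z,0)$ is a critical point of $f$, and yet Newton steps taken close to it need not be short. The next lemma shows that cycles through such points can attract open sets.

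**Lemma 4.1** *Let $\{z_k\}$ be a periodic sequence of regular or flat points such that $z_{k+1}=z_k^+$ and $0<|\mu(z_k)|<1$, with $z_0$ regular. For small $\delta>0$, the pure Newton iterates $(u_k,v_k)$ from any point of*
$$\mathcal U_\delta=\{(u,v):|u-z_0|<|v|<\delta\}$$
*are well defined, have positive definite Hessians, and satisfy*
$$u_{k+1}=z_{k+1}+O(v_{k+1}^2),\qquad v_{k+1}=\big(\mu(z_k)+O(v_k)\big)v_k. \tag{4.2}$$
*The implied constants do not depend on $k$, $\delta$ or the starting point. In particular, the limit points of the iterates are the points $(z_k,0)$.*

**Proof.** Near the points $(z_k,0)$, the entry $2a+12\beta v^2$ of the Hessian is positive. Eliminating the second component of the Newton step gives
$$u^+-u=\frac{-h'(u)+a'(u)v^2+O(v^4)}{h''(u)+b(u)v^2+O(v^4)},\qquad v^+=v\Big[-\frac{a'(u)}{a(u)}(u^+-u)+O(v^2)\Big], \tag{4.3}$$
where the second formula holds as long as $u^+-u$ is bounded. The denominator is the Schur complement, so the Hessian is positive definite when it is positive.

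Let $z$ be regular and $|u-z|\le|v|$. The denominator is then close to $h''(z)>0$. The derivative of $u-h'(u)/h''(u)$ vanishes at $z$, and so $u^+=z^++O(v^2)$.

Let $z$ be flat and $u-z=O(v^2)$. Then $h'(u)=O(v^6)$ and $h''(u)=O(v^4)$. The denominator is $v^2(b(z)+O(v^2))>0$ and the numerator is $v^2(a'(z)+O(v^2))$. Again $u^+=z^++O(v^2)$.

In both cases $v^+=(\mu(z)+O(v))v$. Since $\mu(z)\ne0$, this gives $u^+-z^+=O((v^+)^2)$. Applying these estimates over one period proves (4.2) for that period, with constants that are uniform on $\mathcal U_\delta$. For small $\delta$, the iterate at the end of the period lies in $\mathcal U_\delta$ again. The same constants thus serve for every period, and $v_k\to0$ geometrically. □

For later use, note that along these iterates
$$g_{k,1}=h'(z_k)+O(v_k),\qquad g_{k,2}=\big(2a(z_k)+O(v_k)\big)v_k, \tag{4.4}$$
and that $g_{k,1}=O(v_k^2)$ if $z_k$ is flat.

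Our first example shows that neither exact derivatives nor convexity exclude non-critical limit points.

**Theorem 4.2** *The polynomial*
$$f(u,v)=5u^6-16u^5+15u^4+(5u^2+8u+64)v^2+4v^4$$
*has a positive definite Hessian everywhere except at the origin, which is its unique minimizer. Suppose that $\Delta_0<1$ and $f_{\sup}\ge f(x_0)+1$. Then, for all $x_0$ in a nonempty open set, the iterates of the Newton variant have the two limit points $(0,0)$ and $(1,0)$. The gradient at $(1,0)$ is $(10,0)$.*

**Proof.** We have $h''(u)=10u^2(15u^2-32u+18)\ge\frac{28}3u^2$ and $a>0$. The determinant of the Hessian is
$$2ah''+\big(48h''+20a-4(a')^2\big)v^2+480v^4 .$$
The coefficient of $v^2$ is at least $148u^2-480u+1024$, which is positive. This proves the first claim.

Since $h'(1)=h''(1)=10$ and $h'''(1)=0$, the point 1 is regular, with successor 0 and multiplier $18/77$. Since $a'(0)=b(0)=8$, the point 0 is flat, with successor 1 and multiplier $-1/8$. Lemma 4.1 thus applies with $z_0=1$. It remains to show that every Newton step is accepted when $\delta$ is small.

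All steps have length close to one, hence larger than $\Delta_0$. The radius therefore never changes, and every accepted gradient is added to the filter. All objective values are below $f(x_0)+1$. By (4.2) and (4.4), the ratio $|g_{k+1,2}|/|g_{k,2}|$ is alternately close to $1152/5929$ and to $77/512$, and is thus less than $\frac14$.

An entry $g_\ell$ created near $(0,0)$ has $\|g_\ell\|=(1+O(\delta))|g_{\ell,2}|$. As $\gamma_g<1/\sqrt2<\frac34$, every later iterate satisfies (2.3) for this entry with $j=2$.

An entry created near $(1,0)$ has $\|g_\ell\|=(1+O(\delta))|g_{\ell,1}|$. The next iterate satisfies (2.3) for it with $j=1$. Its gradient is smaller in both components, so the entry is removed before another point near $(1,0)$ is tested. Every trial point is therefore acceptable. □

The safeguard suggested in [9] forbids filter iterations when the current gradient norm exceeds a fixed multiple of the smallest one seen so far. We now show that it does not make all limit points critical, and that much stricter tests on the gradient do not either.

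**Theorem 4.3** *Let $\nu\in(0,1)$ and the constants of the algorithm be given, with $\Delta_0\ge2$, and suppose that $f_{\sup}\ge f(x_0)+1$. There are a polynomial in two variables with bounded level sets and a nonempty open set of starting points from which the Newton variant has non-critical limit points. No trial point is rejected, and every filter iteration $k$ satisfies*
$$\|g_k\|=\min_{j\le k}\|g_j\|\qquad\text{and}\qquad\|g_{k+1}\|\le\nu\|g_k\|. \tag{4.5}$$

**Proof.** Choose an integer $m\ge1+2/\gamma_1$, and put $\nu_0=\nu/8$ and $\beta=0$. At the points $i=0,\dots,m$, we prescribe $h(i)=\frac12(m-i)$ and $a(i)=1$, together with
$$\begin{array}{llll}
h'=-1,\ h''=1,\ h'''=0, & a'=\nu_0 & & \text{for }0<i<m,\\
h'=h''=h'''=0, & a'=\nu_0, & a''=\nu_0+2\nu_0^2 & \text{for }i=0,\\
h'=h''=h'''=0, & a'=-\nu_0/m, & a''=(\nu_0+2\nu_0^2)/m^2 & \text{for }i=m.
\end{array}$$
Hermite interpolation provides such polynomials. Adding $C(1+u^2)^N\prod_i(u-i)^4$ to both, with $N$ and $C$ large, preserves the data, makes $h$ coercive and ensures that $a\ge\frac12$. The level sets of (4.1) are then bounded.

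The points $1,\dots,m-1$ are regular, and $0$ and $m$ are flat. They form the cycle
$$1\to2\to\dots\to m\to0\to1,$$
and all multipliers equal $-\nu_0$. Lemma 4.1 applies with $z_0=1$. The gradient at the limit points $(1,0),\dots,(m-1,0)$ is $(-1,0)$. We verify by induction that, for small $\delta$, all Newton steps are accepted and $\Delta_k\ge2$.

A step from near $(i,0)$ with $i<m$ has length close to one and reduces $f$ by nearly $\frac12$. Its predicted reduction is close to $\frac12$ if $i>0$, and is $O(v_k^2)$ if $i=0$. Hence $\rho_k\ge\eta_2$. The iteration is a descent iteration, and the radius does not decrease.

The step from near $(m,0)$ increases $f$ to about $f(x_0)+\frac12$, which is below $f_{\sup}$. By (4.4), the gradient norm is close to one near regular points and equals $(2+O(\delta))|v_k|$ near flat points. Moreover, $|v_{k+1}|\le\frac32\nu_0|v_k|$ at every step. This gives (4.5).

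All filter entries were created near $(0,0)$ in earlier cycles. As in the previous proof, the trial point satisfies (2.3) for each of them with $j=2$. The step is thus accepted in a filter iteration. If it lies outside the trust region, the radius is unchanged. Otherwise $\Delta_{k+1}\ge\gamma_1\|s_k\|\ge\gamma_1(m-1)\ge2$. □

Any additional test for filter iterations that admits the steps satisfying (4.5) leaves these runs unchanged. This covers the safeguard of [9] for every value of its constant not less than one, whether it is applied to the current gradient, to the trial gradient or to both.

The conditions on $\Delta_0$ in Theorems 4.2 and 4.3 can always be met by scaling both variables by a common factor, which does not affect (2.3). The condition on $f_{\sup}$ holds for the value used in the experiments of [9].

## 5 Global convergence of the modified algorithm

In all the examples above, $f_{\sup}$ stays fixed however many iterates have large gradients. We show that any $\theta>0$ removes both the exponential cost and the non-critical limit points. In this section the Hessians may be approximate and the steps inexact, unless stated otherwise. We write $f^0_{\sup}$ for the initial value of $f_{\sup}$.

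**Theorem 5.1** *Suppose that A1 and A2 hold and that $\theta\in(0,1)$.*

*(i) For $\epsilon\in(0,1]$, Algorithm 2.1 achieves $\|g_k\|\le\epsilon$ within*
$$C\Big(\frac{f_{\sup}^0-f_{\rm low}}{\theta\epsilon^2}+1+|\log\epsilon|\Big)$$
*iterations, where $C$ depends only on $L$, $\Delta_0$, $\kappa_{\rm mdc}$, $\eta_1$, $\eta_2$, $\gamma_1$, $\gamma_2$ and $\gamma_3$.*

*(ii) If the algorithm does not stop, then $\lim_{k\to\infty}\|g_k\|=0$.*

*(iii) Suppose in addition that $H_k=\nabla^2f(x_k)$ and that, for some $\gamma_4>1$, $\Delta_{k+1}\ge\gamma_4\Delta_k$ whenever $\rho_k\ge\eta_2$ and $\|s_k\|\le\Delta_k$. Then every limit point is second-order critical.*

*These conclusions remain true if the test (2.3) is omitted.*

**Proof.** Step 2 preserves the inequality $f(x_k)\le f_{\sup}$, so $f_{\sup}$ never falls below $f_{\rm low}$. Let $\mathcal D$ and $\mathcal A$ index the descent and filter iterations. Adding up the reductions of $f_{\sup}$ gives
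$$\sum_{k\in\mathcal D}[f(x_k)-f(x_{k+1})]+\sum_{k\in\mathcal A}\min[1,\|g_k\|^2]\le\frac{f^0_{\sup}-f_{\rm low}}\theta. \tag{5.1}$$
By Lemma 2.1, until $\|g_k\|\le\epsilon$ first holds, each successful iteration contributes at least $\eta_1\kappa_{\rm mdc}\epsilon\Delta_\epsilon$ to the left-hand side. This bounds $S$, and (2.4) yields (i).

The same argument can be started at any iteration, so $\liminf\|g_k\|=0$. Suppose that $\|g_k\|>2\epsilon$ for infinitely many $k$, where $\epsilon\in(0,1]$. For such a $k$, let $\ell>k$ be the first index with $\|g_\ell\|\le\epsilon$. If $k$ is large, (5.1) shows that none of the iterations $k,\dots,\ell-1$ belongs to $\mathcal A$.

By A2, the descent steps among them have total length at least $\epsilon/L$. By (2.2), each reduces $f$ by at least $\eta_1\kappa_{\rm mdc}\epsilon\min[\epsilon/L,\|s_j\|]$. Their total contribution to (5.1) is therefore at least $\eta_1\kappa_{\rm mdc}\epsilon^2/L$. This cannot occur for arbitrarily large $k$, and (ii) follows.

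For (iii) we follow [3, Section 6.6]. Let $x^*$ be a limit point with $\lambda_{\min}(\nabla^2f(x^*))=-2\tau<0$. Choose $r>0$ so that, on the ball of radius $3r$ around $x^*$, the smallest eigenvalue of the Hessian is at most $-\tau$ and any two Hessians differ in norm by at most $2(1-\eta_2)\kappa_{\rm mdc}\tau$. Put $\bar\Delta=\min[\tau,r(\gamma_4-1)/\gamma_4]$.

Within distance $2r$ of $x^*$, all steps are restricted and there are no filter iterations. If in addition $\Delta_k\le\bar\Delta$, then $\mathrm{pred}_k\ge\kappa_{\rm mdc}\tau\Delta_k^2$, and Taylor's theorem gives $\rho_k\ge\eta_2$.

Start from an iterate within $r$ of $x^*$. As long as the radius is at most $\bar\Delta$, it grows geometrically, and the iterates move by at most $\bar\Delta\gamma_4/(\gamma_4-1)\le r$ in total. We thus reach a point within $2r$ of $x^*$ at which the radius exceeds $\bar\Delta$. After finitely many rejections, a descent iteration with $\Delta_k\ge\gamma_1\bar\Delta$ follows. It reduces $f$ by at least $\eta_1\kappa_{\rm mdc}\tau\gamma_1^2\bar\Delta^2$. This happens infinitely often, which contradicts (5.1).

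The test (2.3) has not been used in any of these arguments. □

The modification can be made invisible on a given finite run. Consider finitely many iterations with $\theta=0$, in which $f(x_k^+)<f_{\sup}$ at every filter iteration. Taking $\theta>0$ lowers $f_{\sup}$ by $O(\theta)$ over this run. Descent iterations do not depend on $f_{\sup}$, and rejected points remain rejected. Hence the same iterates are generated for all sufficiently small $\theta>0$. The price of a small $\theta$ is the factor $1/\theta$ in (i).

## 6 Conclusion

We have shown that, with exact Newton steps, the gradient filter gives a dimension-free guarantee on strongly convex problems when the condition number is below 2, a range in which Newton's method needs no safeguard. For every larger condition number than 2, the filter can accept exponentially many steps from typical starting points. Deciding whether Newton's method converges unaided is PSPACE-hard, even for strongly convex polynomials of fixed degree. We have also shown that the gradient-ratio safeguard of [9] does not make all limit points critical. A slowly decreasing upper bound on the objective does, and it also restores the complexity order of the underlying trust-region method, with or without the filter.

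These results do not contradict the favourable experiments of [9], and we report no experiments of our own. The negative results assume exact steps, the constant $c$ of Theorem 3.3 is small, and the examples of Section 4 rely on degenerate critical points. The borderline case $\kappa=2$ and the least degree for which Theorem 3.5 holds are not determined here.

## References

[1] L. Blum, F. Cucker, M. Shub, and S. Smale. *Complexity and Real Computation*. Springer, New York, 1998.

[2] C. Cartis, N. I. M. Gould, and Ph. L. Toint. Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization. arXiv:1709.07180, 2017.

[3] A. R. Conn, N. I. M. Gould, and Ph. L. Toint. *Trust-Region Methods*. SIAM, Philadelphia, 2000.

[4] M. Fatemi and N. Mahdavi-Amiri. A filter trust-region algorithm for unconstrained optimization with strong global convergence properties. *Computational Optimization and Applications*, 52(1):239–266, 2012.

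[5] J. Fearnley and R. Savani. The complexity of the simplex method. In *Proceedings of the 47th ACM Symposium on Theory of Computing*, 2015.

[6] R. Fletcher and S. Leyffer. Nonlinear programming without a penalty function. *Mathematical Programming*, 91(2):239–269, 2002.

[7] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, San Francisco, 1979.

[8] N. I. M. Gould, S. Leyffer, and Ph. L. Toint. A multidimensional filter algorithm for nonlinear equations and nonlinear least-squares. *SIAM Journal on Optimization*, 15(1):17–38, 2004.

[9] N. I. M. Gould, C. Sainvitu, and Ph. L. Toint. A filter-trust-region method for unconstrained optimization. Report 04/03, University of Namur, 2004. Published in *SIAM Journal on Optimization*, 16(2):341–357. Our references are to the report.

[10] G. N. Grapiglia and E. W. Sachs. A generalized worst-case complexity analysis for non-monotone line searches. arXiv:1911.06072, 2019.

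[11] A. Griewank and M. R. Osborne. Analysis of Newton's method at irregular singularities. *SIAM Journal on Numerical Analysis*, 20(4):747–773, 1983.

[12] A. Milzarek and M. Ulbrich. A semismooth Newton method with multidimensional filter globalization for $\ell_1$-optimization. *SIAM Journal on Optimization*, 24(1):298–333, 2014.

[13] Q. Rebjock and N. Boumal. Fast convergence of trust-regions for non-isolated minima via analysis of CG on indefinite matrices. arXiv:2311.07404, 2023.

[14] D. G. Saari and J. B. Urenko. Newton's method, circle maps, and chaotic motion. *American Mathematical Monthly*, 91(1):3–17, 1984.

[15] C. Sainvitu and Ph. L. Toint. A filter-trust-region method for simple-bound constrained optimization. *Optimization Methods and Software*, 22(5):835–848, 2007.

[16] Ph. L. Toint. A non-monotone trust-region algorithm for nonlinear optimization subject to convex constraints. *Mathematical Programming*, 77(1):69–94, 1997.

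[17] Y. Yuan. An example of non-convergence of trust region algorithms. In Y. Yuan, editor, *Advances in Nonlinear Programming*. Kluwer, Dordrecht, 1998.

[18] H. Zhang and W. W. Hager. A nonmonotone line search technique and its application to unconstrained optimization. *SIAM Journal on Optimization*, 14(4):1043–1056, 2004.
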